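\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Limits of Disparate Equilibria when Groups Are Symmetric and the Classifier Is Unrestricted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When people invest in qualifications in response to a classifier that is retrained on them, groups can settle at unequal qualification rates. Liu et al.\ showed that this happens even for two mirror-image groups that share a linear classifier. We determine how far their example can be strengthened, so that no richer model class removes the disparity. In our setting the groups have equal sizes and costs, each is perfectly classifiable on its own, a transitive symmetry group relates their features, and the shared rule is unrestricted. For two groups, stable disparity is possible whenever less than half of the population is qualified, and disparity is impossible when more than half is. For $k\ge3$ interchangeable groups, the sharp threshold for the least qualified group is $1-1/(k+1+c/p)$, where $c/p$ is the cost of a false positive relative to the gain from a true positive. In general, a threshold below one exists exactly when all unordered pairs of groups are equivalent under the symmetry. Among doubly transitive symmetries, those of finite projective planes are exactly extremal.
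\end{abstract}

\section{Introduction}

A hiring or admissions rule affects who finds it worthwhile to become qualified, and the people who become qualified affect the next rule that is learned. Liu, Wilson, Haghtalab, Kalai, Borgs and Chayes \cite{liu} studied this loop for groups that express qualification through different features. One of their central examples has two Gaussian groups. Each is perfectly separated by its own halfspace, and a reflection exchanges the two. If the institution uses one halfspace for both, and a true positive gains more than a false positive loses, then there are two stable equilibria, each favoring one group. The balanced equilibrium is unstable \cite[Proposition 4.3]{liu}.

The institution in this example has two handicaps. It cannot see group membership, and it can only use halfspaces. The remedy of decoupling the rule by group addresses the first, but it may be forbidden or infeasible. The second can be addressed by training a richer model. We therefore ask how far the example can be pushed: \emph{when can symmetric, individually classifiable groups have a disparate equilibrium that survives every enlargement of the model class?}

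We answer with examples and matching impossibility results. For two groups, the boundary is the point at which half of the population is qualified, whatever the institution's payoffs (Section~\ref{sec:two}). Below it, every pair of distinct positive rates is a stable equilibrium of an instance with four feature values. Above it, disparity requires the institution to give up utility, and we bound the amount from below.

With more groups, the boundary depends on the kind of symmetry (Section~\ref{sec:many}). If all relabelings of the $k$ groups are symmetries, disparity needs an unqualified fraction of order $1/k$ in some group. If we only require that all ordered pairs of groups look alike, order $k^{-3/2}$ can suffice, and no less. If two unordered pairs are inequivalent, there are examples at every qualification level. This last case already occurs for the four groups formed by two binary attributes. Section~\ref{sec:balanced} shows that the question of whether small gaps reinforce themselves has a different sharp threshold, $1-1/k$.

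\paragraph{Related work}
The model descends from the theory of statistical discrimination \cite{arrow,cl}, and our question is connected to work on long-term fairness \cite{hashimoto,raab,saig} and on the inequities caused by simple models \cite{km}. Section~\ref{sec:related} gives a comparison.

\section{A Model of Symmetric Groups}\label{sec:model}

We use the model of \cite{liu} and make explicit the symmetry of its Gaussian example.

\subsection{Notation}
There are $k\ge2$ groups of equal size. A member of group $i$ with label $y\in\{0,1\}$, where $1$ means qualified, has features with density $f_i^y$ on a measure space $(\mathcal X,\mu)$. The qualification rates are $\pi=(\pi_1,\dots,\pi_k)$. We put $q_i=1-\pi_i$ and $Q=\sum_iq_i$. We call $\pi$ \emph{balanced} if its coordinates are equal and \emph{disparate} otherwise.

A \emph{rule} is a measurable function $\theta:\mathcal X\to[0,1]$ giving the probability of acceptance. Its true positive rate minus its false positive rate in group $i$ is
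\[
\beta_i(\theta)=\int\theta\,(f_i^1-f_i^0)\,d\mu .
\]
For a nonnegative vector $v$ we write $|v|=\sum_iv_i$. A permutation $\gamma$ acts on vectors by $(\gamma v)_{\gamma i}=v_i$. The all-ones vector is $\one$, the standard basis vectors are $e_i$, and $J=\one\one^\top$.

\subsection{Model Description}

\paragraph{Individuals}
Acceptance pays $w>0$. Becoming qualified has a positive random cost, with the same CDF $G$ in every group. A rule $\theta$ therefore induces the rates $G(w\beta_i(\theta))$.

\paragraph{The Institution}
A true positive gains $p>0$ and a false positive loses $c>0$. We fix these throughout and put
\[
R=1+c/p .
\]
The institution's utility is
\[
U_\pi(\theta)=\frac1k\int\theta\,S_\pi\,d\mu,\qquad\text{with score}\quad S_\pi=\sum_i\big(p\,\pi_if_i^1-c\,q_if_i^0\big).
\]

\paragraph{Dynamics and Equilibria}
Given a class $\Theta$ of rules, the map $\Phi$ sends $\pi$ to the rates induced by a maximizer of $U_\pi$ over $\Theta$. We call $\pi$ an \emph{equilibrium} if some maximizer induces $\pi$. Our impossibility results thus cover all ways of breaking ties. An equilibrium is \emph{locally stable} if the iterates of $\Phi$ converge to it from every nearby state.

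A \emph{Bayes equilibrium} is an equilibrium for the class of all rules. Its rule accepts where $S_\pi>0$ and rejects where $S_\pi<0$, so no enlargement of the model class can improve on it. It is \emph{strict} if $\mathcal X$ is finite and $S_\pi$ never vanishes. Then $\Phi$ is constant near $\pi$, so $\pi$ is locally stable for every class that contains its rule.

\begin{assumption}[Group realizability]\label{as:real}
For every $i$ we have $f_i^0f_i^1=0$. That is, each group has a perfect rule of its own.
\end{assumption}

\begin{assumption}[Symmetry]\label{as:sym}
A transitive permutation group $\Gamma\le S_k$ acts on $\mathcal X$, preserves $\mu$, and satisfies $f_{\gamma i}^y(\gamma x)=f_i^y(x)$ for all $\gamma,i,y,x$.
\end{assumption}

A \emph{$\Gamma$-instance} is a choice of densities, $G$ and $w$ that satisfies both assumptions. The Gaussian example of \cite{liu} is an $S_2$-instance.

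\section{Two Groups}\label{sec:two}

We begin with a lower bound on the institution's loss, $\mathrm{loss}_\pi(\theta)=\max_{\theta'}U_\pi(\theta')-U_\pi(\theta)$, where the maximum is over all rules. The proofs for this section are in Appendix~\ref{app:two}.

\begin{theorem}[Disparity above one half costs the institution]\label{thm:two}
In an $S_2$-instance, every rule $\theta$ and every $\pi$ with $\pi_1+\pi_2>1$ satisfy
\[
\mathrm{loss}_\pi(\theta)\ \ge\ \frac{pc}{2(p+c)}\,(\pi_1+\pi_2-1)(\pi_1-\pi_2)\big(\beta_1(\theta)-\beta_2(\theta)\big).
\]
In particular, every disparate Bayes equilibrium has $\pi_1+\pi_2\le1$.
\end{theorem}

To see where one half comes from, take a feature value that indicates a qualified member of group 1 or an unqualified member of group 2. The odds in its favor are proportional to $\pi_1/q_2$. For its mirror image they are proportional to $\pi_2/q_1$. The institution therefore leans toward the group with the larger value of $\pi_i(1-\pi_i)$. When $\pi_1+\pi_2>1$, this is the \emph{less} qualified group.

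The conclusion is robust to small violations of both assumptions.

\begin{corollary}[Approximate symmetry and realizability]\label{cor:robust}
Suppose that each of the four conditional feature distributions is within total variation distance $\delta$ of its counterpart in an $S_2$-instance, and that $G$ is $L_G$-Lipschitz. Then every Bayes equilibrium satisfies
\[
(\pi_1+\pi_2-1)(\pi_1-\pi_2)^2\le 5L_Gw\,\frac{(p+c)^2}{pc}\,\delta .
\]
\end{corollary}

Below one half, the phenomenon found in \cite{liu} can be made independent of the model class.

\begin{proposition}[Disparity below one half]\label{prop:four}
Let $0<\pi_2<\pi_1$ and $\pi_1+\pi_2<1$. There is an $S_2$-instance, with four feature values and continuous $G$, in which $(\pi_1,\pi_2)$ and $(\pi_2,\pi_1)$ are strict Bayes equilibria. Their rules are the perfect rules of groups 1 and 2, respectively. If also $p\pi_1>cq_2$, the instance can be chosen to have no other locally stable Bayes equilibrium.
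\end{proposition}

For example, with costs uniform on $[0,1]$, $w=0.6$ and $p=3c$, the construction gives an instance whose only locally stable Bayes equilibria are $(0.6,0.24)$ and $(0.24,0.6)$.

\paragraph{The Gaussian example revisited}
Let $\angle$ be the Gaussian probability that the two groups' halfspaces disagree, and suppose that $c/(p+c)<G(w(1-2\angle))$ and $G(w)<1$. At any state in $(0,1)^2$, an unrestricted best response lies between the intersection and the union of the halfspaces. Hence $\beta_i\ge1-2\angle$, and both new rates exceed $c/(p+c)$. The two competing densities are equal wherever the halfspaces disagree, so the next best response is the union. After two steps, both rates stay at $G(w(1-\angle))$. These are exactly the balanced rates that are unstable in \cite{liu}. With unrestricted rules they attract all of $(0,1)^2$.

\section{Many Groups}\label{sec:many}

We measure how far disparity can extend by
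\[
\tau(\Gamma)=\sup\Big\{\min_i\pi_i:\ \pi\text{ is a disparate Bayes equilibrium of a $\Gamma$-instance}\Big\}.
\]
A Bayes equilibrium in which all rates exceed $\tau(\Gamma)$ is exactly balanced. Recall that $\Gamma$ is \emph{2-transitive} if it is transitive on ordered pairs of distinct indices, and \emph{2-homogeneous} if it is transitive on unordered pairs.

\begin{theorem}[Thresholds for disparity]\label{thm:main}
Let $\Gamma\le S_k$ be transitive.
\begin{enumerate}
\item[(a)] We have $\tau(S_2)=\frac12$, and $\tau(S_k)=1-\frac1{k+R}$ for $k\ge3$.
\item[(b)] If $\Gamma$ is 2-transitive and $n$ is the positive root of $n^2+n+1=k$, then
\[
\tau(\Gamma)\le1-\frac1{k+Rn^3}.
\]
Equality holds if $n$ is a prime power and $\Gamma=\mathrm{PGL}(3,n)$ acts on the points of the projective plane of order $n$.
\item[(c)] If $\Gamma$ is 2-homogeneous, then $\tau(\Gamma)\le1-\frac1{k+R(k-1)^2}$. Otherwise $\tau(\Gamma)=1$.
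\end{enumerate}
Moreover, take any case in which the value of $\tau(\Gamma)$ is given exactly, and let $0<\pi^0<\tau(\Gamma)$. If $G$ takes the value $\pi^0$ with positive derivative at a point of $(0,w)$, then there are $\Gamma$-instances with this $G$ and $w$ whose strict disparate Bayes equilibria come arbitrarily close to $\pi^0\one$.
\end{theorem}

The last statement shows that the examples need no special cost distribution: uniform costs and $w=1$ suffice. Table~\ref{tab} lists some values. With two binary attributes, flipping attributes cannot turn a pair of groups that differ in one attribute into a pair that differ in both. So symmetry under each flip gives no threshold below one, although a single symmetric binary attribute gives the threshold one half.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Groups & Symmetry $\Gamma$ & $\tau(\Gamma)$\\
\midrule
Two mirror images & $S_2$ & $1/2$\\
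Four, interchangeable & $S_4$ & $5/6$\\
Four, from two binary attributes & $S_2\times S_2$ & $1$\\
Seven, interchangeable & $S_7$ & $8/9$\\
Seven, forming the Fano plane & $\mathrm{PGL}(3,2)$ & $22/23$\\
\bottomrule
\end{tabular}
\caption{Sharp thresholds when $p=c$.}\label{tab}
\end{table}

The upper bounds are proved in Appendix~\ref{app:upper}. The idea is that a disparate equilibrium must be supported by at least one orbit of feature values. Optimality of the rule on that orbit produces two vectors whose inner product no symmetry can increase. This limits the weight that unqualified people can have on the orbit. But the rule rejects part of the orbit, so some group must have many unqualified members. The examples are in Appendix~\ref{app:examples}.

For interchangeable groups we can say more about which rates occur, including rates that are far apart. Let $q_{(2)}$ be the second largest coordinate of $q$, counted with multiplicity.

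\begin{theorem}[Rates of interchangeable groups]\label{thm:profile}
Let $k\ge3$. Every disparate Bayes equilibrium of an $S_k$-instance with all $\pi_i>0$ satisfies
\begin{equation}\label{eq:profile}
Q+R\,q_{(2)}>1 .
\end{equation}
Conversely, a disparate $\pi\in(0,1)^k$ is a strict Bayes equilibrium of some $S_k$-instance with continuous $G$ if either $Q>1$, or $\pi$ takes exactly two values and satisfies \eqref{eq:profile}.
\end{theorem}

The proof is in Appendix~\ref{app:profile}. It follows that, for $k\ge3$ interchangeable groups, the supremum of the \emph{average} rate over disparate Bayes equilibria is
\[
1-\frac{2}{(2+R)k}.
\]
Indeed, \eqref{eq:profile} and $q_{(2)}\le Q/2$ give $Q>2/(2+R)$, which also holds if some $\pi_i=0$. For sharpness, let two of the $q_i$ equal $1/(2+R)$ and let the others be equal and tend to zero.

\section{Instability of Balanced Equilibria}\label{sec:balanced}

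The other half of the example in \cite{liu} is that small gaps grow. This has a lower threshold than the existence of disparate equilibria when $k\ge3$. Let $\beta^*(\pi)$ be the vector $\beta(\theta)$ for an unrestricted best response $\theta$ to $\pi$.

\begin{proposition}[When small gaps reinforce themselves]\label{prop:balanced}
Consider a $\Gamma$-instance with $\Gamma$ 2-homogeneous, and let $1-1/k<\pi^0<1$. If $\beta^*$ is differentiable at $\pi^0\one$ with Jacobian $D$, then $\ip z{Dz}\le0$ for all $z\perp\one$.

Conversely, let $0<\pi^0<1-1/k$. There are $S_k$-instances with uniform costs and $w=1$ in which $\pi^0\one$ is a Bayes equilibrium and the Jacobian of $\Phi$ there acts on $\one^\perp$ as an arbitrarily large positive scalar.
\end{proposition}

The proof is in Appendix~\ref{app:balanced}. Above $1-1/k$, the first-order change in incentives never correlates positively with a gap. The correction may still overshoot, so this is not a convergence result.

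\section{Related Work}\label{sec:related}

The closest work is \cite{liu}, from which we take the model, group realizability and the idea of symmetric groups. Its examples of disparity under group realizability use two groups and either thresholds or halfspaces. Proposition~\ref{prop:four} removes the dependence on the class, and Theorem~\ref{thm:two} shows that this cannot be done above one half. We know of no earlier thresholds of this kind, for two groups or for more.

Arrow \cite{arrow} and Coate and Loury \cite{cl} obtain self-fulfilling disparity between identical groups from noisy signals and visible group identity. Komiyama and Shimao \cite{ks} show that a group-blind rule can treat groups unequally when their signal distributions differ. In our setting identity is hidden, signals are noiseless within each group, and no group has a better signal than another.

Raab and Liu \cite{raab} also study a Bayes-optimal group-blind classifier and groups with no inherent advantage. Their groups have identical feature distributions, and initial gaps persist through imitation. Under the rational response studied here, such groups would be balanced after one step. Hashimoto et al.\ \cite{hashimoto} and Saig and Rosenfeld \cite{saig} find instabilities under retraining when group sizes evolve. Kleinberg and Mullainathan \cite{km} show, in a static model with a disadvantaged group, that simple rules can be improved in both efficiency and equity. Theorem~\ref{thm:two} has a similar message at equilibrium, and Proposition~\ref{prop:four} marks its limit.

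Several of our tools are standard. It is classical that a transitive permutation group is 2-homogeneous exactly when it acts irreducibly on the real space $\one^\perp$; see \cite{acs}, and \cite{noise} for a recent use in a different symmetry-breaking problem. The variance estimate in Theorem~\ref{thm:main}(c) is the Bhatia--Davis inequality \cite{bd}, and Lemma~\ref{lem:witness} uses the Neyman--Pearson exchange argument.

\section{Discussion and Future Work}

For symmetric, group-realizable populations, we have shown the following.
\begin{enumerate}
\item With two groups, an unrestricted shared rule excludes disparate equilibria above an average qualification rate of one half, and this threshold is sharp.
\item With more groups, high qualification forces balance in all instances exactly when the symmetry is 2-homogeneous. We found the exact thresholds for full and for projective-plane symmetry.
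\end{enumerate}

Our impossibility results concern equilibria and do not exclude cycles. They assume equal sizes and costs, and we have proved robustness only for two groups. The examples for Theorem~\ref{thm:main} have small gaps, unlike those available in Proposition~\ref{prop:four} and Theorem~\ref{thm:profile}. We do not know whether the bound in Theorem~\ref{thm:main}(c) has the right order for 2-homogeneous symmetries that are not 2-transitive. It also remains open exactly which profiles with three or more distinct rates occur when $Q\le1$.

\appendix

\section{Proofs for Section~\ref{sec:two}}\label{app:two}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We may assume $\pi_1>\pi_2$. Put
\[
\Delta=(\pi_1+\pi_2-1)(\pi_1-\pi_2)=\pi_2q_2-\pi_1q_1>0 .
\]
Write $S=S_\pi$, let $\bar x$ be the mirror image of $x$, and let $d=(f_1^1-f_1^0)-(f_2^1-f_2^0)$. Since $d(\bar x)=-d(x)$,
\[
\beta_1(\theta)-\beta_2(\theta)=\int_{d>0}\big(\theta(x)-\theta(\bar x)\big)\,d(x)\,\mu(dx).
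\]
We claim that if $d(x)>0$, then
\begin{equation}\label{eq:point}
\Delta\,d(x)\le\Big(\frac1p+\frac1c\Big)\big(S(x)^-+S(\bar x)^+\big).
\end{equation}
By Assumption~\ref{as:real}, one of the following holds at such an $x$.
\begin{itemize}
\item $f_1^0=f_2^0=0$. Then $S(\bar x)\ge p\pi_2f_1^1(x)\ge p\Delta d(x)$.
\item $f_1^1=f_2^1=0$. Then $-S(x)\ge cq_2f_2^0(x)\ge c\Delta d(x)$.
\item $f_1^0=f_2^1=0$. Put $a=f_1^1(x)$ and $b=f_2^0(x)$. Then $d(x)=a+b$, $S(x)=p\pi_1a-cq_2b$ and $S(\bar x)=p\pi_2a-cq_1b$. Hence
\[
pa\Delta=q_2S(\bar x)-q_1S(x),\qquad cb\Delta=\pi_1S(\bar x)-\pi_2S(x),
\]
and both are at most $S(x)^-+S(\bar x)^+$.
\end{itemize}
This proves \eqref{eq:point}. The difference $\theta(x)-\theta(\bar x)$ is at most $\min\{\theta(x),1-\theta(\bar x)\}$, and the set $\{d>0\}$ is disjoint from its mirror image. Therefore
\[
\Delta(\beta_1-\beta_2)\le\Big(\frac1p+\frac1c\Big)\int\big(\theta S^-+(1-\theta)S^+\big)\,d\mu=2\Big(\frac1p+\frac1c\Big)\mathrm{loss}_\pi(\theta).
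\]
At a Bayes equilibrium the loss is zero, while $\pi_1>\pi_2$ forces $\beta_1>\beta_2$ because $G$ is nondecreasing. This gives the last statement.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
We may assume $\pi_1+\pi_2>1$ and $\pi_1>\pi_2$. Passing to the nearby $S_2$-instance changes every true and false positive rate by at most $\delta$, and every utility by at most $(p+c)\delta$. So the equilibrium rule has loss at most $2(p+c)\delta$ there, and $\beta_1-\beta_2$ changes by at most $4\delta$. By Theorem~\ref{thm:two} and $\Delta\le1/4$, the original instance satisfies
\[
\Delta(\beta_1-\beta_2)\le4\delta\frac{(p+c)^2}{pc}+\delta\le5\delta\frac{(p+c)^2}{pc}.
\]
Finally, $\pi_1-\pi_2\le L_Gw(\beta_1-\beta_2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
Let $\mathcal X=\{\top,\bot,x_1,x_2\}$. A qualified member of group $i$ has feature $x_i$ with probability $a$, and $\top$ otherwise. An unqualified member has $x_{3-i}$ with probability $b$, and $\bot$ otherwise. Put $t=cb/(pa)$. At any state $\pi'\in(0,1)^2$, the score is positive at $\top$ and negative at $\bot$, and at $x_i$ it has the sign of $\pi_i'/q'_{3-i}-t$.

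The hypotheses give $\pi_2/q_1<\pi_1/q_2$. Choose $a,b>0$ with $a+b<1$ and with $t$ strictly between these numbers. The best response to $\pi$ accepts exactly $\{\top,x_1\}$ and has $\beta=(1,1-a-b)$. Any continuous cost CDF with $G(w)=\pi_1$ and $G(w(1-a-b))=\pi_2$ proves the first statement.

If $p\pi_1>cq_2$, choose also $t>c/p$, so that $b>a$. Since $\pi_2/q_2<t<\pi_1/q_1$, the number $\pi^0=t/(1+t)$ lies in $(\pi_2,\pi_1)$. We can thus require $G(w(1-b))<\pi^0<G(w(1-a))$. Accepting both $x_i$ induces the balanced rate $G(w(1-b))$, at which both are rejected. Rejecting both induces $G(w(1-a))$, at which both are accepted. So every interior state without ties enters, in one step, either this 2-cycle or one of the two disparate equilibria. Such states are dense, so no other equilibrium is locally stable.
\end{proof}

The numerical example uses $a=0.2$ and $b=0.4$.

A variant shows that Theorem~\ref{thm:two} needs Assumption~\ref{as:real}. Let unqualified members of both groups have each $x_i$ with probability $b$. The score at $x_i$ becomes $p\pi_ia-cbQ$. For any $0<\pi_2<\pi_1<1$, suitable small $a,b$ make it positive at $x_1$ and negative at $x_2$. Then $\beta=(1-b,1-a-b)$, and $G$ can be chosen as before.

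\section{Upper Bounds in Theorem~\ref{thm:main}}\label{app:upper}

A \emph{pattern} is a pair $(v,s)$ of nonnegative vectors in $\mathbb R^k$ with $s_i\in\{0,v_i\}$ for all $i$. We always write $u=v-Rs$. By Assumption~\ref{as:real}, every feature value $x$ has a pattern
\[
v_i(x)=pf_i^1(x)+cf_i^0(x),\qquad s_i(x)=pf_i^1(x).
\]
The pattern at $\gamma x$ is $(\gamma v(x),\gamma s(x))$. Since $u_i=c(f_i^0-f_i^1)$ has integral zero,
\begin{equation}\label{eq:pattern}
S_\pi=|s|-\ip qv,\qquad c\,\beta(\theta)=-\int\theta u\,d\mu=\int(1-\theta)u\,d\mu .
\end{equation}
Expectations over elements of $\Gamma$ are uniform.

\begin{lemma}[A supporting orbit]\label{lem:witness}
Let $\pi$ be a disparate Bayes equilibrium of a $\Gamma$-instance, and let $\zeta=q-(Q/k)\one$. There are a pattern $(v,s)$ with $|s|=1$ and a function $\rho:\Gamma\to[0,1]$ with the following properties, where $W(\gamma)=\ip q{\gamma v}$ and $P=\E[\rho(\gamma)\gamma^{-1}\zeta]$.
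\begin{enumerate}
\item[(i)] $\rho=1$ where $W>1$, and $\rho=0$ where $W<1$.
\item[(ii)] $\ip uP<0$.
\item[(iii)] $\ip{hv}P\le\ip vP$ for every $h\in\Gamma$.
\item[(iv)] $|v|\max_iq_i\ge1$, and some index $l$ has $v_l\le1$ and $0\le\ip vP<RP_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta$ be the equilibrium rule. After a change on a null set, it follows the sign of $S_\pi$ everywhere. If $q_i>q_j$, then $\beta_i<\beta_j$. Hence
\[
\ip\zeta\beta=\frac1k\sum_{i<j}(q_i-q_j)(\beta_i-\beta_j)<0 .
\]
By \eqref{eq:pattern} and the invariance of $\mu$, some $x$ satisfies $\E[(1-\theta(\gamma x))\ip\zeta{\gamma u(x)}]<0$. Take its pattern and put $\rho(\gamma)=1-\theta(\gamma x)$. This gives (ii), and it gives (i) with $|s|$ in place of the cutoff $1$.

The functions $\rho(\gamma)$ and $\rho(\gamma h^{-1})$ have the same mean, and $W(\gamma)-\ip\zeta{\gamma v}$ is constant. So
\[
\ip vP-\ip{hv}P=\E\big[(\rho(\gamma)-\rho(\gamma h^{-1}))(W(\gamma)-|s|)\big].
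\]
Every term on the right is nonnegative, which proves (iii). As $\Gamma$ is transitive and $P\perp\one$, averaging (iii) over $h$ gives $\ip vP\ge0$. Then (ii) forces $s\ne0$, and we rescale the pattern so that $|s|=1$.

By (ii), $\rho$ is not identically zero, so $1\le\max W\le|v|\max_iq_i$. Let $l$ maximize $P_l$ over the support of $s$. Then $v_l=s_l\le1$ and $\ip vP<R\ip sP\le RP_l$.
\end{proof}

Take the objects of the lemma, and put
\[
g=v-\frac{|v|}k\one,\qquad A=-g_l,\qquad B=P_l>0,\qquad \kappa=\ip gP=\ip vP\in[0,RB).
\]
By (iii), $\ip{hg}P\le\kappa$ for all $h\in\Gamma$. We will show that
\begin{equation}\label{eq:key}
kAB\le C\kappa,
\end{equation}
with $C=1$, $C=n^3$ and $C=(k-1)^2$ in cases (a), (b) and (c), respectively. It follows that $|v|=kv_l+kA<k+RC$. By (iv), $\max_iq_i>1/(k+RC)$, as required. The sharper bound for $S_2$ comes from Theorem~\ref{thm:two}. In proving \eqref{eq:key} we may assume $A>0$.

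\paragraph{Full symmetry}
Applying (iii) to the transposition of $j$ and $l$ gives $(g_j-g_l)(P_j-P_l)\ge0$. Summing over $j$ gives $\kappa-kAB\ge0$.

\paragraph{2-transitive symmetry}
Fix $i$ and $j$, possibly equal, and average $\ip{hg}P$ over the $h$ with $hj=i$. By 2-transitivity the average is
\[
g_jP_i+\frac1{k-1}\sum_{j'\ne j}g_{j'}\sum_{i'\ne i}P_{i'}=\frac k{k-1}\,g_jP_i .
\]
Thus $g_jP_i\le\lambda:=(k-1)\kappa/k$ for all $i,j$. In particular, $\lambda-Bg_j\ge0$ and $\lambda+AP_j\ge0$ for all $j$. Keeping only the term $j=l$ in the following sum gives
\[
(\lambda+AB)^2\le\sum_j(\lambda-Bg_j)(\lambda+AP_j)=k\lambda^2-AB\kappa .
\]
The function $X\mapsto(\lambda+X)^2+X\kappa$ is strictly increasing for $X\ge0$. At $X=n^3\kappa/k$ we have $\lambda+X=n\kappa$, so its value is
\[
\Big(n^2+\frac{n^3}k\Big)\kappa^2=\frac{(n^2+n)^2}{k}\kappa^2=k\lambda^2 .
\]
Hence $AB\le n^3\kappa/k$.

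\paragraph{2-homogeneous symmetry}
A symmetric $\Gamma$-invariant matrix is constant on the diagonal and constant off it, so it is a combination of $I$ and $J$. The matrix $\E[(hg)(hg)^\top]$ is of this kind, annihilates $\one$, and has trace $\|g\|^2$. Therefore $T=\ip{hg}P$ satisfies $\E T=0$ and $\E T^2=N^2/(k-1)$, where $N=\|g\|\|P\|$. Since $-N\le T\le\kappa$,
\[
0\le\E[(\kappa-T)(T+N)]=\kappa N-\frac{N^2}{k-1}.
\]
Every $z\perp\one$ has $\|z\|^2\ge\frac k{k-1}z_l^2$. Thus $\frac k{k-1}AB\le N\le(k-1)\kappa$. \qed

\section{Examples for Theorem~\ref{thm:main}}\label{app:examples}

\paragraph{From patterns to instances}
A \emph{family} is a finite set $Z$ on which $\Gamma$ acts, with patterns satisfying $(v_{\gamma z},s_{\gamma z})=(\gamma v_z,\gamma s_z)$. For small $\epsilon>0$, make each $z$ a feature value with probabilities
\[
f_i^1(z)=\epsilon(s_z)_i/p,\qquad f_i^0(z)=\epsilon(v_z-s_z)_i/c .
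\]
Put the remaining qualified mass on a point $\top$ and the remaining unqualified mass on a point $\bot$. By transitivity these masses do not depend on the group, so both assumptions hold. At any state in $(0,1)^k$, the score is positive at $\top$ and negative at $\bot$. The rule that rejects exactly $\bot$ and a subset $Z'\subseteq Z$ has
\begin{equation}\label{eq:assemble}
\beta=(1-\epsilon C_Z)\one+\frac\epsilon c\sum_{z\in Z'}u_z,\qquad\text{where } C_Z\one=\frac1c\sum_{z\in Z}(v_z-s_z).
\end{equation}

\paragraph{Padding}
To match a prescribed $G$, we need to lower all the $\beta_i$ by a common amount. Fix $\eta,\beta^0\in(0,1)$ and $\bar e\in(1-\beta^0,1)$, and let $e$ be close to $1-\beta^0$. Using mass from $\top$ and $\bot$, add points $x_1,\dots,x_k$ with $f_j^1(x_j)=a$ and $f_i^0(x_j)=b/(k-1)$ for $i\ne j$. Their score at $q=\eta\one$ is $p(1-\eta)a-c\eta b$.

If $p(1-\eta)\ge c\eta$, take $(a,b)=(\bar e,e)$, which makes the score positive. Otherwise take $(a,b)=(e,\bar e)$, which makes it negative. The sign persists for $(q,e)$ in a neighborhood of $(\eta\one,1-\beta^0)$. In both cases, following the sign subtracts $e\one$ from \eqref{eq:assemble}.

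\medskip
A \emph{seed at level $\eta\in(0,1)$} consists of a family $Z$, a nonconstant vector $\zeta$, and cutoffs $t_z$ that are constant on orbits. We require $|s_z|=\eta|v_z|>0$ and $\ip\zeta{v_z}\ne t_z$ for all $z$. We also require that the \emph{selected} set $Z'=\{z:\ip\zeta{v_z}>t_z\}$ satisfy
\begin{equation}\label{eq:seed}
\sum_{z\in Z'}u_z\in-\lambda\zeta+\mathbb R\one\qquad\text{for some }\lambda>0 .
\end{equation}

\begin{lemma}[Seeds give equilibria]\label{lem:seed}
Suppose that a seed at level $\eta$ exists, and that $G(w\beta^0)=1-\eta$ and $G'(w\beta^0)>0$ for some $\beta^0\in(0,1)$. For all small $\delta>0$, some $\Gamma$-instance with this $G$ and $w$ has a strict disparate Bayes equilibrium with $q=\eta\one+\delta\zeta+o(\delta)$.
\end{lemma}

\begin{proof}
Replace $v_z$ by
\[
v_z'=s_z+\Big(1-\frac{\delta t_z}{\eta|v_z-s_z|}\Big)(v_z-s_z).
\]
This is again a family, and $\eta|v_z'|=|s_z|-\delta t_z$. At any $q=\eta\one+\delta\zeta+o(\delta)$ we have
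\[
|s_z|-\ip q{v_z'}=\delta\big(t_z-\ip\zeta{v_z}\big)+o(\delta).
\]
So for small $\delta$ the score is negative on $Z'$ and positive on the rest of $Z$.

Let $m=wG'(w\beta^0)$, and build the padded instance with $\epsilon=c\delta/(\lambda m)$. By \eqref{eq:assemble} and \eqref{eq:seed}, the rule following these signs has
\[
\beta=(1-e+r_\delta)\one-\delta\zeta/m+O(\delta^2),
\]
where the scalar $r_\delta=O(\delta)$ does not depend on $e$. Choose $e=1-\beta^0+r_\delta$. The induced rates are $G(w\beta_i)=1-\eta-\delta\zeta_i+o(\delta)$. They are disparate, and the rule is the strict best response to them.
\end{proof}

It remains to give a seed at every level $\eta>1-\tau(\Gamma)$, for the claimed values of $\tau(\Gamma)$. A seed for $S_k$ is also a seed for each transitive subgroup.

\paragraph{Full symmetry, $1<1/\eta<k$}
Take all permutations of $v=(1,L,\dots,L)$ and $s=e_1$, where $|v|=1/\eta$, so that $0<L<1$. Let $\zeta=e_1$, with a cutoff between $L$ and $1$. Every selected pattern has $u=L\one-(L+R-1)e_1$, so \eqref{eq:seed} holds.

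\paragraph{Full symmetry, $k\ge3$ and $k\le1/\eta<k+R$}
Choose $\sigma\in(0,1)$ with $k\sigma>1/\eta-R$. Take all permutations of $v=(1,L,\dots,L,\sigma)$ and $s=e_1$, where $|v|=1/\eta$, so that $L>1$. Let $\zeta=-e_k$, with a cutoff between $-1$ and $-\sigma$. The selected patterns are those with $\sigma$ in coordinate $k$. Their average $u$ equals $\sigma$ in coordinate $k$, and it equals $(1/\eta-\sigma-R)/(k-1)<\sigma$ in every other coordinate. So \eqref{eq:seed} holds.

\paragraph{Projective planes, $k<1/\eta<k+Rn^3$}
The groups are the points of the plane. Each line has $n+1$ points, and two distinct lines meet in one point. Let $Z$ be the set of pairs $(i,\ell)$ in which point $i$ lies on line $\ell$. The pattern of $(i,\ell)$ has $s=e_i$ and
\[
v_i=1,\qquad v_j=\sigma\ \text{ for } j\in\ell\setminus\{i\},\qquad v_j=L\ \text{ for } j\notin\ell ,
\]
where $1+n\sigma+n^2L=1/\eta$. As $\sigma\uparrow1$, the number $L$ tends to a limit in $(1,1+nR)$. We can therefore fix $\sigma\in(0,1)$ with
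\[
1<L<(n+1)\sigma+n(R-1).
\]
Let $\zeta$ be the indicator of a line $\ell_0$. Then $\ip\zeta v$ equals $1+n\sigma$ if $\ell=\ell_0$. If $\ell\ne\ell_0$, it equals $1+nL$ when $i\in\ell_0$ and $\sigma+nL$ when $i\notin\ell_0$. A cutoff just below $1+nL$ selects exactly the pairs with $i\in\ell_0\ne\ell$.

For each selected pair, the average of $u$ off $\ell_0$ minus its average on $\ell_0$ is
\[
\frac{\sigma+(n-1)L}{n}-\frac{1-R+nL}{n+1}=\frac{(n+1)\sigma+n(R-1)-L}{n(n+1)}>0 .
\]
The stabilizer of $\ell_0$ preserves the selected set, and it is transitive on $\ell_0$ and on its complement. So the sum in \eqref{eq:seed} is constant on each of these two sets, and \eqref{eq:seed} follows.

\paragraph{Symmetry that is not 2-homogeneous, any $\eta$}
An orbit of $\Gamma$ on unordered pairs is the edge set of a regular graph that is neither empty nor complete. Its adjacency matrix $H$ preserves $\one^\perp$. A non-edge $\{i,j\}$ gives $(e_i-e_j)^\top H(e_i-e_j)=0$. Hence $H$ has an eigenvector $\zeta\perp\one$ with eigenvalue $\alpha\ge0$.

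Let $K$ be the matrix $H+\alpha(J-I)$ divided by its common row sum. It is nonnegative, symmetric and $\Gamma$-invariant, and it has zero diagonal. Moreover,
\[
K\one=\one,\qquad K\zeta=0 .
\]
Put $L=1/\eta-1$, $v^i=e_i+LKe_i$ and $s^i=e_i$. These patterns form a family with $|s^i|=\eta|v^i|$ and $\ip\zeta{v^i}=\zeta_i$.

Let $b_0<\dots<b_d$ be the distinct coordinates of $\zeta$. For each $1\le j\le d$, take a copy of this family with cutoff $(b_{j-1}+b_j)/2$, and multiply its patterns and its cutoff by $b_j-b_{j-1}$. The selected copies of pattern $i$ have total weight $\zeta_i-b_0$. The sum in \eqref{eq:seed} is therefore
\[
\big(LK-(R-1)I\big)(\zeta-b_0\one)\in-(R-1)\zeta+\mathbb R\one .
\]
As $R>1$, this is a seed. Lemma~\ref{lem:seed} completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:profile}}\label{app:profile}

\paragraph{Necessity}
Order the groups so that $q_1\ge q_2\ge\cdots$, and suppose that $Q+Rq_2\le1$. Take the objects of Lemma~\ref{lem:witness}. Appendix~\ref{app:upper} shows that $|v|<k+R$. Also $\ip q{\gamma s}\le q_2+(q_1-q_2)(\gamma s)_1$. Hence
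\begin{align*}
\ip uP&=\E\Big[\rho(\gamma)\Big(W(\gamma)-R\ip q{\gamma s}-Q\,\frac{|v|-R}k\Big)\Big]\\
&\ge\E\big[\rho(\gamma)\big(W(\gamma)-1-R(q_1-q_2)(\gamma s)_1\big)\big]\\
&\ge\E(W-1)^+-R(q_1-q_2)\sum_is_i\,\mathbb P(\gamma i=1,\ W(\gamma)\ge1).
\end{align*}
Since $|s|=1$, we contradict (ii) if we show, for each $i$ with $s_i>0$, that
\begin{equation}\label{eq:charge}
\E(W-1)^+\ge R(q_1-q_2)\,\mathbb P(\gamma i=1,\ W(\gamma)\ge1).
\end{equation}

Fix such an $i$, so that $v_i\le1$. For $\gamma$ with $\gamma i=1$ and $W(\gamma)\ge1$,
\[
Rq_2\le1-Q\le\sum_jq_{\gamma j}(v_j-1)\le q_2\sum_j(v_j-1)^+ .
\]
If $q_2=0$, this gives $q_1=Q\ge1$, contrary to $\pi_1>0$. So $\sum_j(v_j-1)^+\ge R$. For each $j$ with $v_j>1$, composing $\gamma$ with the transposition $(i\,j)$ gives
\[
W(\gamma\circ(i\,j))-1\ge(q_1-q_{\gamma j})(v_j-v_i)\ge(q_1-q_2)(v_j-1).
\]
The map $(\gamma,j)\mapsto\gamma\circ(i\,j)$ is injective, because $j$ is the index that the new permutation sends to $1$. Summing over $j$ and $\gamma$ proves \eqref{eq:charge}.

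\paragraph{Sufficiency}
It is enough to find a family with no zero score at $q$ such that the sum of $u$ over the rejected patterns has its coordinates ordered exactly as those of $\pi$, including ties. By \eqref{eq:assemble}, for small $\epsilon$ the $\beta_i$ are then positive and ordered in the same way. We can then choose a continuous $G$ with $G(w\beta_i)=\pi_i$.

Suppose first that $Q>1$. The function $\phi(t)=(1-t)/(Q-t)$ is positive and strictly decreasing on $(0,1)$. Choose one $t$ in each gap between consecutive distinct values of $q$. For each such $t$, put $L=\phi(t)$ and include the $k$ patterns $v=L\one+(1-L)e_i$, $s=e_i$. Pattern $i$ has a score with the sign of $\phi(q_i)-L$, so it is rejected exactly when $q_i>t$. It has $u=L\one-(L+R-1)e_i$. Summing over $i$ and $t$ gives the required order.

Now suppose that $Q\le1$, that $q$ takes two values, and that \eqref{eq:profile} holds. Put $a=q_{(2)}$, and let $b$ be the other value. Let $M=\{i:q_i=a\}$ and $m=|M|$. Since $k\ge3$, we have $2\le m<k$.

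Take all permutations of the pattern with $s=e_1$ in which $v$ consists of a $1$, then $m-1$ entries $L$, then $k-m$ entries $\sigma\in(0,1)$. Define $L>1$ by
\[
(m-1)a(L-1)=1-Q+(1-\sigma)\Big(b(k-m)+\frac{a-b}2\Big).
\]
Call a permuted pattern \emph{special} if its entries $\sigma$ lie outside $M$. A special pattern has $\ip qv=1+(a-b)(1-\sigma)/2$. For any other pattern, $\ip qv$ differs from this by at least $|a-b|(1-\sigma)$, downward if $a>b$ and upward if $a<b$. So there are no ties. The special patterns are exactly the rejected ones if $a>b$, and exactly the accepted ones if $a<b$.

The average of $u$ over the special patterns equals $\sigma$ outside $M$. On $M$ it equals
\[
1+\frac{(m-1)(L-1)-R}{m}\ \longrightarrow\ 1+\frac{(1-Q)/a-R}{m}<1\qquad(\sigma\uparrow1),
\]
where the inequality is \eqref{eq:profile}. For $\sigma$ near $1$, the average is thus smaller on $M$ than outside it. This is the required order if $a>b$. The sum of $u$ over the whole family is a multiple of $\one$, so the non-special patterns give the opposite order, which is the one required if $a<b$. \qed

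\section{Proof of Proposition~\ref{prop:balanced}}\label{app:balanced}

Put $\eta=1-\pi^0$ and $S_0=S_{\pi^0\one}=|s|-\eta|v|$.

Suppose that $\eta<1/k$, and let $0<\delta<1/k-\eta$. Let $\xi$ be uniform in the Euclidean unit ball. The score at $\pi^0\one+\delta\xi$ is $S_0+\delta\ip v\xi$, which is almost surely nonzero wherever $v\ne0$. By rotational symmetry,
\[
\E\big[\mathbf 1\{S_0(x)+\delta\ip{v(x)}\xi>0\}\,\xi\big]=m(x)v(x),
\]
where $m\ge0$ is $\Gamma$-invariant and vanishes unless $|S_0|<\delta\|v\|$. By \eqref{eq:pattern} and Fubini's theorem,
\[
M_\delta:=\E\big[\beta^*(\pi^0\one+\delta\xi)\,\xi^\top\big]=-\frac1c\int m\,uv^\top d\mu .
\]
This matrix is $\Gamma$-invariant, so its symmetric part is a combination of $I$ and $J$. Its quadratic form on $\one^\perp$ is thus determined by its trace there. With $g=v-(|v|/k)\one$, every unit vector $z\perp\one$ satisfies
\[
\ip z{M_\delta z}=-\frac1{c(k-1)}\int m\,\big(\|g\|^2-R\ip sg\big)\,d\mu .
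\]
Where $m>0$ we have $|s|<(\eta+\delta)|v|<|v|/k$. Then $g_i<0$ on the support of $s$, so $\ip sg\le0$. Hence $\ip z{M_\delta z}\le0$. Differentiability gives $M_\delta/\delta\to\E[\xi_1^2]\,D$ as $\delta\to0$, which proves the first statement.

Now suppose that $\eta>1/k$, and put $L_0=(1-\eta)/((k-1)\eta)$. Use the construction of Appendix~\ref{app:examples} with a continuum of points $(i,L)$, where $L$ ranges over a short interval around $L_0$ with Lebesgue measure. Give $(i,L)$ the pattern $v=L\one+(1-L)e_i$, $s=e_i$. The scale $\epsilon$ may be arbitrarily large, provided the interval is short enough that the total mass is small. Pad the instance so that $\beta^*(\pi^0\one)=\pi^0\one$. With uniform costs and $w=1$, this state is a Bayes equilibrium, and $\Phi=\beta^*$ near it.

Up to null sets, $(i,L)$ is rejected exactly when $L>(1-q_i)/(Q-q_i)$. So $\Phi$ is smooth near $\pi^0\one$. Moving $\pi$ in a direction $z\perp\one$ keeps $Q=k\eta$ fixed and moves the $i$th cutoff at rate $(Q-1)z_i/(Q-\eta)^2$. At the cutoff, $u=L_0\one-(L_0+R-1)e_i$. By \eqref{eq:pattern}, the derivative of $\Phi$ in direction $z$ is
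\[
\frac{\epsilon\,(L_0+R-1)(Q-1)}{c\,(Q-\eta)^2}\;z .
\]
Since $Q>1$, the scalar is positive, and it grows without bound with $\epsilon$. \qed

\end{document}
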